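# Exponential Efficiency of Quadratic Networks by Counting Orthants

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Fan, Xiong and Wang proved that some radial function on $\mathbb R^d$ can be approximated by one hidden layer of $\mathcal O(d^{3.75})$ quadratic neurons, while one hidden layer of conventional neurons needs exponential width. Their proof imports the long lower bound of Eldan and Shamir. This paper asks two questions: (1) does the theorem have a short, self-contained proof that still allows all admissible activations and unrestricted weights? (2) must the number of quadratic neurons grow with $d$? We derive the theorem from one exact orthogonality relation and the fact that a line through the origin meets at most two open orthants. The same argument shows that a constant number of quadratic neurons can do what $2^{d-2}$ conventional neurons cannot.

## 1. Introduction

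A network with one hidden layer can approximate any continuous function on a compact set, but the width it needs may be enormous. Eldan and Shamir [2] made this precise by constructing a radial function that requires exponential width, however large the weights are.

A quadratic neuron applies its activation to a quadratic function of the input, so it has direct access to $\|\mathbf x\|^2$. Fan, Xiong and Wang [1] proved four theorems about such neurons. The first, which we regard as the main one, is an exponential separation between quadratic and conventional networks. The other three are explicit constructions that do not depend on it, and we do not revisit them.

Nearly all the difficulty of the separation lies in Lemma 1 of [1], which is quoted from [2]. The proof of that lemma uses tempered distributions, estimates for Bessel functions, a selection of thin shells, bounds on their high-frequency mass, a random choice of signs, and a bound on the part of a sphere covered by tubes. A further lemma replaces the discontinuous target by a Lipschitz one.

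Our contribution is a complete proof in three short lemmas that uses none of these steps. Its only tools beyond elementary probability are textbook facts about the Fourier transform on the real line. The target is a truncated cosine of an affine function of $\|\mathbf x\|^2$.

Several earlier papers prove related lower bounds. Daniely [3] gave a short argument with spherical harmonics for a sinusoid of an inner product. Bortolotto, Ganacim and Oliveira [4] used Hermite expansions for a sinusoid of $\|\mathbf x\|^2$ under the Gaussian measure. Both restrict the size of the weights, which the theorem of [1] does not. According to [7], the note [8] removes that restriction for radial targets under the Gaussian measure, and the note [9] treats the uniform measure on a ball. We know these two notes only through that description.

Unrestricted weights are also handled in [5–7], for targets that are not radial. Venturi, Jelassi, Ozuch and Bruna [5] estimate the Fourier mass of the target in tubes, following [2]. Safran [6] counts the small cubes that a hyperplane can cut, an argument for piecewise linear activations. Zhu and Ren [7] allow arbitrary activations by combining a tensor-product rank test with a perturbation argument. Our proof needs no estimate of Fourier mass, no orthogonal expansion and no rank bound. The ideas it borrows are identified in Section 3.

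## 2. Preliminaries

**Quadratic Neuron:** As in [1], a quadratic neuron with activation $\sigma$ computes
$$\sigma\Big((\mathbf w_r\cdot\mathbf x+b_r)(\mathbf w_g\cdot\mathbf x+b_g)+\sum_{j=1}^d w_{jb}x_j^2+c\Big).$$
We only need the special case $\sigma(\beta\|\mathbf x\|^2+c)$.

**One-hidden-layer Networks:** A quadratic network is a linear combination of quadratic neurons. By a conventional network with $k$ neurons we mean any function
$$f_1(\mathbf x)=a_0+\sum_{l=1}^k\varphi_l(\mathbf w_l\cdot\mathbf x),\tag{1}$$
where each $\varphi_l:\mathbb R\to\mathbb R$ is measurable and polynomially bounded. Output weights and biases are absorbed into the $\varphi_l$. The neurons may have different activations, and no parameter is restricted.

**Admissible Function:** An activation $\sigma$ is admissible [1, 2] if it is measurable and polynomially bounded, and the following holds for some $c_\sigma\ge1$. For every $L$-Lipschitz $T:\mathbb R\to\mathbb R$ that is constant outside $[-R,R]$ and every $\eta>0$, there are $m\le c_\sigma RL/\eta$ and scalars $a,\alpha_i,\beta_i,\gamma_i$ with
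$$\sup_{t\in\mathbb R}\Big|T(t)-a-\sum_{i=1}^m\alpha_i\sigma(\beta_it-\gamma_i)\Big|\le\eta.\tag{2}$$

**Band-limited Random Variable:** We fix a real random variable $S$ that has a density, has finite moments of all orders, and satisfies
$$\chi(t):=\mathbb E\,e^{itS}=0\qquad\text{for }|t|\ge\tfrac12.\tag{3}$$
To obtain one, take a smooth, real, even function $b$ supported in $[-\frac14,\frac14]$ with $\int b^2=1$. Its transform $\hat b(s)=\int b(t)e^{-ist}\,dt$ is real and rapidly decreasing. By Fourier inversion, $\hat b^2/(2\pi)$ is a probability density with characteristic function $b*b$, which satisfies (3). We note that
$$\mathbb E\cos^2S=\tfrac12\big(1+\operatorname{Re}\chi(2)\big)=\tfrac12.\tag{4}$$

**Notation:** For a random variable $Y$, we write $\|Y\|_{L_2}=(\mathbb EY^2)^{1/2}$. The sign of a vector is taken coordinatewise, with $\operatorname{sign}0=0$.

## 3. The Theorem

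We state the theorem first and then prove it.

***Theorem 1:*** *There is a universal constant $C'$ with the following property. For every $d\ge2$, there exist a probability measure $\mu$ on $\mathbb R^d$ and a radial function $\tilde g:\mathbb R^d\to[-1,1]$, supported on $\|\mathbf x\|\le\sqrt{2d}$, such that for every admissible $\sigma$ and every $0<\eta\le\frac1{10}$:*

1. *Some one-hidden-layer quadratic network $f_2$, with activation $\sigma$ and at most $C'c_\sigma/\eta$ neurons, satisfies $\sup_{\mathbb R^d}|f_2-\tilde g|\le\eta$.*

2. *Every one-hidden-layer conventional network $f_1$ with at most $2^{d-2}$ neurons satisfies*
$$\|f_1-\tilde g\|_{L_2(\mu)}\ge\tfrac25\qquad\text{and}\qquad\mathbb E_{\mathbf x\sim\mu}\big(f_1(\mathbf x)-f_2(\mathbf x)\big)^2\ge\tfrac9{100}.$$

Theorem 1 of [1] asks for $C'c_\sigma d^{3.75}$ quadratic neurons and a squared error of at least $\delta$ against $ce^{cd}$ conventional neurons. It follows by taking $\eta=d^{-3.75}$, $c=\frac14$ and $\delta=\frac9{100}$. Taking $\eta=\frac1{10}$ instead makes the quadratic width independent of $d$.

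**Key Idea for Proving Theorem 1:** We place a small cloud of mass at each of the $2^d$ vertices $\mathbf u$ of the cube $\{-1,1\}^d$. On the cloud at $\mathbf u$, an oscillating radial function is almost a plane wave in the direction $\mathbf u$. We shape the cloud so that this wave is exactly orthogonal to every conventional neuron whose weight vector lies outside the orthants of $\mathbf u$ and $-\mathbf u$. Each neuron is therefore useful on at most two clouds. Because the orthogonality is exact, large weights and cancellations between neurons cannot help.

**The contribution of this work:** From [2] we take the idea of using a band-limited density, together with the fact that the spectrum of a neuron lies on a line. Band-limited product densities, and a target that is a different plane wave on each orthant, appear in [5]. Placing mass near the vertices of a cube and counting the pieces affected by one neuron appears in [6]. Sinusoidal targets appear in [3, 4], and we build the quadratic network as in [1]. The new ingredient is the cloud (5) below, which turns the analytic estimate into the identity of Lemma 1.

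**Construction:** Let $M=\|S^2\|_{L_2}$, and fix $R\ge20M$ with $\cos R=0$. Then $R>1$ is a universal constant. Put $\varepsilon=1/(Rd)$.

Let $\mathbf Z=(Z_1,\dots,Z_d)$, where $S,Z_1,\dots,Z_d$ are independent and identically distributed. For $\mathbf u\in\{-1,1\}^d$, define
$$\mathbf V_{\mathbf u}=\Big(\mathbf Z-\frac{\mathbf u\cdot\mathbf Z}{d}\,\mathbf u\Big)+\frac Sd\,\mathbf u.\tag{5}$$
The bracket is the orthogonal projection of $\mathbf Z$ onto $\mathbf u^\perp$. Hence $\mathbf V_{\mathbf u}$ has a density on $\mathbb R^d$, and
$$\mathbf u\cdot\mathbf V_{\mathbf u}=S,\qquad\|\mathbf V_{\mathbf u}\|^2\le S^2+Z_1^2+\dots+Z_d^2.\tag{6}$$
Let $\mathbf U$ be uniform on $\{-1,1\}^d$ and independent of $(S,\mathbf Z)$. The measure $\mu$ is the law of
$$\mathbf X=\mathbf U+\varepsilon\mathbf V_{\mathbf U}.$$
It has a density and finite moments of all orders, so every network (1) belongs to $L_2(\mu)$.

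The target is
$$\tilde g(\mathbf x)=T(q(\mathbf x)),\qquad q(\mathbf x)=\frac{\|\mathbf x\|^2-d}{2\varepsilon},\qquad T(t)=\mathbf 1\{|t|\le R\}\cos t.$$
The function $T$ is $1$-Lipschitz because $\cos R=0$. The function $\tilde g$ is radial and takes values in $[-1,1]$. It vanishes unless $\|\mathbf x\|^2\le d+2\varepsilon R=d+2/d\le2d$.

**Lemma 1:** *Let $\mathbf u\in\{-1,1\}^d$ and $\mathbf w\in\mathbb R^d$ satisfy $\operatorname{sign}\mathbf w\ne\pm\mathbf u$. Then for every measurable, polynomially bounded $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\big[\varphi(\mathbf w\cdot\mathbf V_{\mathbf u})\cos S\big]=0.$$

Proof: Put $\lambda=\mathbf w\cdot\mathbf u/d$ and
$$Y=\mathbf w\cdot\mathbf V_{\mathbf u}=\lambda S+(\mathbf w-\lambda\mathbf u)\cdot\mathbf Z.$$
By independence, for every real $t$,
$$\mathbb E\big[e^{iS}e^{itY}\big]=\chi(1+t\lambda)\prod_{j=1}^d\chi(tw_j-t\lambda u_j).\tag{7}$$
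Suppose this product is nonzero. By (3), the first factor forces $|t\lambda|>\frac12$, and the others force $|tw_j-t\lambda u_j|<\frac12$. Dividing by $|t\lambda|$ gives $|w_j/\lambda-u_j|<1$ for all $j$. Thus $\operatorname{sign}(\mathbf w/\lambda)=\mathbf u$, contrary to the hypothesis.

So (7) vanishes for all $t$. It is the Fourier transform of the finite complex measure $A\mapsto\mathbb E[e^{iS}\mathbf 1\{Y\in A\}]$ on $\mathbb R$, and by the uniqueness theorem that measure is zero. Hence $\mathbb E[e^{iS}\varphi(Y)]=0$ for simple $\varphi$. By dominated convergence, the same holds whenever $\varphi(Y)$ is integrable, as it is here. Taking real parts proves the lemma. ∎

**Lemma 2:** *Every conventional network $f_1$ with $k$ neurons satisfies*
$$\mathbb E\big(f_1(\mathbf X)-\cos S\big)^2\ge\frac12\Big(1-\frac{2k}{2^d}\Big).$$

Proof: At most $2k$ vertices have the form $\pm\operatorname{sign}\mathbf w_l$. Let $\mathbf u$ be any other vertex. The $l$-th neuron of $f_1(\mathbf u+\varepsilon\mathbf V_{\mathbf u})$ is a polynomially bounded function of $\mathbf w_l\cdot\mathbf V_{\mathbf u}$, so it is orthogonal to $\cos S$ by Lemma 1. So is the constant $a_0$, since $\chi(1)=0$. By Pythagoras' theorem and (4),
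$$\mathbb E\big(f_1(\mathbf u+\varepsilon\mathbf V_{\mathbf u})-\cos S\big)^2\ge\mathbb E\cos^2S=\tfrac12.$$
Averaging over the $2^d$ vertices gives the claim. ∎

**Lemma 3:** $\|\tilde g(\mathbf X)-\cos S\|_{L_2}\le\frac1{10}$.

Proof: Expanding $\|\mathbf X\|^2$ and using (6) gives $q(\mathbf X)=S+\frac\varepsilon2\|\mathbf V_{\mathbf U}\|^2$. Since $T$ is $1$-Lipschitz,
$$
\begin{aligned}
|\tilde g(\mathbf X)-\cos S|&\le|q(\mathbf X)-S|+|T(S)-\cos S|\\
&\le\frac\varepsilon2\big(S^2+Z_1^2+\dots+Z_d^2\big)+\frac{S^2}{R^2}.
\end{aligned}
$$
The $L_2$ norm of the right side is at most $\frac{(d+1)M}{2Rd}+\frac M{R^2}\le\frac{2M}R\le\frac1{10}$. ∎

**Proof of Theorem 1:** Apply (2) to $T$ with $L=1$, and set
$$f_2(\mathbf x)=a+\sum_{i=1}^m\alpha_i\,\sigma\big(\beta_iq(\mathbf x)-\gamma_i\big),\qquad m\le c_\sigma R/\eta.\tag{8}$$
Then $|f_2-\tilde g|\le\eta$ everywhere. Each summand is a multiple of a quadratic neuron, because $q$ is affine in $\|\mathbf x\|^2$. The constant $a$ costs one more neuron, with zero weights and a bias at which $\sigma\ne0$. Such a bias exists because (2) rules out $\sigma\equiv0$. The width is at most $1+c_\sigma R/\eta\le2Rc_\sigma/\eta$, which proves part 1 with $C'=2R$.

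If $k\le2^{d-2}$, Lemma 2 gives $\|f_1(\mathbf X)-\cos S\|_{L_2}\ge\frac12$. By Lemma 3 and the triangle inequality,
$$\|f_1-\tilde g\|_{L_2(\mu)}\ge\tfrac12-\tfrac1{10}=\tfrac25,\qquad\|f_1-f_2\|_{L_2(\mu)}\ge\tfrac25-\eta\ge\tfrac3{10}.$$
This proves part 2. ∎

**Single-neuron Example:** An experiment in [1] compares one quadratic neuron with several conventional neurons in the plane. In high dimension, a single quadratic neuron is already exponentially hard to imitate.

Take $\eta=\frac1{10}$ in (8). Since $T$ does not depend on $d$, the numbers $m$ and $A=\sum_i|\alpha_i|>0$ depend only on $\sigma$. Suppose each of the $m$ neurons were at $L_2(\mu)$ distance less than $3/(10A)$ from a conventional network of width at most $2^{d-2}/m$. Substituting these networks into (8) would contradict part 2. Hence at least one of the neurons admits no such approximation.

## 4. Discussions and Conclusion

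The proof does not owe its brevity to a degenerate target or measure. On the support of $\tilde g$ we have $\|\nabla q\|=\|\mathbf x\|/\varepsilon$, so $\tilde g$ is $\mathcal O(d^{3/2})$-Lipschitz. The measure has a density and all its moments are finite. Neither the target nor the measure depends on the activation.

The measure can also be made rotation invariant, like the one in [1, 2]. The functions $\tilde g$ and $f_2$ are radial, and a rotated conventional network is a conventional network of the same width. The bounds on the squared errors therefore hold for every rotation of $\mu$, and hence for the average over all rotations.

We do use the freedom, granted by the theorem of [1], to choose $\mu$. The argument does not recover the separations for the Gaussian measure or for compactly supported measures in [3, 4, 6–9].

In conclusion, the exponential advantage of quadratic neurons follows from the product formula (7) and a count of orthants, and a bounded number of quadratic neurons is enough to exhibit it.

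## References

[1] F. Fan, J. Xiong, G. Wang. Universal approximation with quadratic deep networks. arXiv:1808.00098.

[2] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT 2016, PMLR 49, 907–940.

[3] A. Daniely. Depth separation for neural networks. COLT 2017, PMLR 65, 690–696.

[4] C. Bortolotto, F. Ganacim, R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

[5] L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. Journal of Machine Learning Research 23(122), 1–56, 2022.

[6] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[7] Z. Zhu, J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

[8] SOTA Project. Sums of ridge functions and radial functions under the Gaussian measure. Research note, 2026, as cited in [7].

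[9] SOTA Project. Depth two and depth three on a ball of polynomial radius. Research note, 2026, as cited in [7].
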